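# Local Low-Rank Hawkes Processes with Unknown Neighborhoods: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local low-rank Hawkes processes describe user-item interactions by parameter matrices that have low rank inside neighborhoods of similar users and items. The neighborhoods are rarely given, and it has been unclear whether they can be exploited when they must be learned from the same sparse events. We answer this question for $n$ users, $n$ items, and $k$ hidden neighborhoods on each side. For fixed local rank and accuracy, and up to logarithmic factors, $k$ events per user are necessary and sufficient when computation is unlimited. We give a polynomial-time estimator that needs $\min\{k^2,\,kn^{1/4},\,\sqrt{kn}\}$ events per user, and we prove that no low-degree estimator succeeds with fewer. Our estimator improves polynomially on the global low-rank guarantee once $k$ is polynomially larger than $n^{1/4}$, and it works for matrices of full rank. It requires no separation, balance, or genericity of the neighborhoods, and it tolerates misspecification.**

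***Index Terms*—Hawkes Process; Local Low-Rank Matrix; Sample Complexity; Low-Degree Lower Bound**

## I. Introduction

Recurrent user-item events, such as visits and purchases, are commonly modeled by one Hawkes process per user-item pair. Most pairs produce no event at all, so their parameters must be inferred from other pairs. A standard remedy is to assume that the matrices of base intensities and self-exciting coefficients have low rank [1].

Shang and Sun [2], building on Lee et al. [3], weaken this assumption and ask for low rank only near each of several anchor pairs. Their experiments show substantial gains. The method needs distances between users and between items. Without side information, they compute these distances from the interaction matrix, using a global low-rank factorization when it is sparse.

This leaves a basic question open. Suppose that users and items each form $k$ neighborhoods and that each of the $k^2$ blocks has constant rank. An $n\times n$ matrix of this kind has about $nk$ parameters, but its rank can be of order $\min\{k^2,n\}$. Guarantees for a global factorization therefore require about $k^2$ events per user, and with that much data the local model is no longer needed. Can local structure reduce the data requirement when the neighborhoods are unknown?

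In this paper, we show that it can, and we determine by how much. Define

$$d_*=\min\{k^2,\;kn^{1/4},\;\sqrt{kn}\}. \tag{1}$$

Table I summarizes the results. Theorems 1 and 2 give the upper bounds, which hold for every matrix in the model. Theorem 3 gives the matching lower bounds. The bound $k$ holds for all estimators. The bound $d_*$ holds for all estimators of polylogarithmic degree, which is the customary evidence of computational hardness in such problems.

**TABLE I. Events per user for fixed local rank and accuracy, up to logarithmic factors.**

| Neighborhoods | Unlimited computation | Polynomial time and low-degree limit | Global low-rank guarantee |
|---|---|---|---|
| $k\le n^{1/4}$ | $k$ | $k^2$ | $k^2$ |
| $n^{1/4}\le k\le n^{1/2}$ | $k$ | $kn^{1/4}$ | $k^2$ |
| $k> n^{1/2}$ | $k$ | $\sqrt{kn}$ | none for sparse data |

## II. Related Work

Local low-rank approximation was introduced in [3], whose analysis treats the metric as given. Golubovic et al. [4] recently proved error bounds for groupwise low-rank matrices, also with known groups. Without the groups, the best general polynomial-time guarantee we know treats the matrix as globally low-rank, as in singular value thresholding [5]. Completion from a union of subspaces [6] allows hidden groups, but needs far more columns than rows. For Hawkes processes, Bacry et al. [7] analyze sparse and globally low-rank interaction matrices.

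Matrices with $k=\sqrt n$ and equal-sized blocks of rank one are Monarch matrices [8]. Zheng et al. [9] propose a heuristic for fitting them when the row and column orders are unknown and all entries are observed. Theorem 1 shows that $n^{7/4}\,\mathrm{polylog}(n)$ random entries suffice to estimate any bounded matrix of this kind to fixed accuracy in polynomial time.

Luo and Gao [10] give low-degree evidence that spectral rates are essentially optimal for block-constant matrices. Non-spectral thresholds are known for block models with many communities [11]. The closest phenomenon to our middle regime was found by Carpentier and Verzelen [12], where a fourth-order statistic produces an exponent $n^{1/4}$ in Gaussian clustering. Their algorithm is analyzed for a particular prior.

Our setting differs in that both partitions are hidden, the blocks are arbitrary, and the partitions need not be identifiable. We borrow several ideas. The outer loop is the energy argument behind weak regularity and boosting [13], [14]. Spectral bounds on matrices indexed by pairs are used in tensor completion [15], and magnitudes of inner products are used in subspace clustering [16]. The lower bound adapts the cumulant method of Schramm and Wein [17], with an orthogonal family in the spirit of [18] and the notion of coordinate degree [19]. The new ingredients are a convex relaxation of the unknown neighborhoods, a smoothing kernel that reduces its complexity without clustering, and the graph count that yields (1).

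## III. Model

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, and $\circ$ for the entrywise product. We set $\mathrm{MSE}(X,X')=n^{-2}\|X-X'\|_F^2$. Throughout, $n\ge3$, $1\le k\le n$, $r\ge1$, $0<\varepsilon\le1/2$, and

$$\Gamma=2r\log(n)/\varepsilon .$$

### A. Event Sequences

Time is measured in units of the decay time of the triggering kernel. Each pair $(u,i)\in[n]^2$ generates an independent Hawkes process on $[0,T]$, with empty initial history and intensity

$$\lambda_{ui}(t)=\rho H_{ui}+A_{ui}\sum_{t_j^{ui}<t}e^{-(t-t_j^{ui})}. \tag{2}$$

The matrices $H\in[0,1]^{n\times n}$ and $A\in[0,1/2]^{n\times n}$ are unknown, and the scale $\rho$ is known. We work in the sparse regime $\rho T\le1$ and measure the amount of data by

$$d=n\rho T .$$

Each user generates at most $2d$ events in expectation.

### B. Local Low-Rank Structure

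Let $\mathcal L(k,r)$ be the set of matrices in $[0,1]^{n\times n}$ whose rows and columns can each be partitioned into at most $k$ groups so that every block has rank at most $r$. Let $\Theta(k,r,\varepsilon)$ contain the pairs $(H,A)$ for which some $H^\circ,A^\circ\in\mathcal L(k,r)$, with the same partitions, satisfy $\mathrm{MSE}(H,H^\circ)\le\varepsilon$ and $\mathrm{MSE}(A,A^\circ)\le\varepsilon$.

This formalizes the neighborhood assumption of [2], [3], with $k$ playing the role of a covering number of the unknown metric. A kernel average of low-rank matrices is close to this class whenever its weights are nearly constant on each block and concentrate there on a few anchors. Conversely, every member of $\mathcal L(k,r)$ is such an average, with $k^2$ anchors, the discrete metric on the groups, and a kernel of small support.

### C. Objective

The estimator knows $k,r,\varepsilon$, but not the partitions. A coefficient $A_{ui}$ has no effect when $H_{ui}=0$, so we use

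$$\mathrm{Loss}=\mathrm{MSE}(\hat H,H)+\mathrm{MSE}(H\circ\hat A,\,H\circ A). \tag{3}$$

## IV. Parameter Estimation

We first solve a matrix problem and then reduce (2) to it. For $p\in(0,1]$, a *$p$-sample* of $M\in[0,1]^{n\times n}$ is a random matrix $Y$ with independent entries in $[0,1/p]$ and $\mathbb EY=M$. For example, one may reveal each entry with probability $p$ and divide by $p$.

The algorithm maintains an estimate $X\in[0,1]^{n\times n}$ with residual $D=M-X$. Each round draws nine fresh samples $Y_0,\dots,Y_8$. We write

$$W_j=Y_j-M,\qquad Z_j=Y_j-X=D+W_j .$$

For fixed $X$, every entry of $W_j$ and $Z_j$ has absolute value and second moment at most $1/p$. The parameters are

$$s=\frac{2n}{k},\qquad \gamma=\frac{\varepsilon^4}{2^{12}r^2},\qquad \tau=\frac{\gamma^2ns^2}{64},\qquad \Lambda=C_0\sqrt{\frac{n\log n}{p}}, \tag{4}$$

where $C_0$ is a large absolute constant.

### A. Kernel Calculation

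We compare users through the squared inner products $R=(DD^\top)\circ(DD^\top)$. This matrix is positive semidefinite, has diagonal entries at most $n^2$, and satisfies

$$\|D^\top\mathrm{diag}(w)D\|_F^2=w^\top Rw\qquad(w\in\mathbb R^n). \tag{5}$$

Thus directions in which $R$ is small can be discarded from any weighted covariance of the users.

For $n^{1/4}\le k\le\sqrt n$, form $\tilde R=(Z_5Z_6^\top)\circ(Z_7Z_8^\top)$. Find any $\hat R\succeq0$ with diagonal entries at most $n^2$ and $\|\hat R-\tilde R\|\le\tau/2$, and define the smoothing kernel

$$S=\hat R(\hat R+\tau I)^{-1}. \tag{6}$$

The item kernel $S'$ is built in the same way from the transposed samples. For $k>\sqrt n$, set $S=S'=I$.

### B. Lifted Features and Update

We predict the residual at $(u,i)$ from paths of length three between $u$ and $i$. Define the $n\times n$ matrices

$$B_{ui}=S\,\mathrm{diag}\big((Z_3)_{\cdot i}\big)\,Z_2\,\mathrm{diag}\big((Z_1)_{u\cdot}\big)\,S' . \tag{7}$$

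For an $n^2\times n^2$ matrix $K$ with $n\times n$ blocks $K_{ui}$, let $F(K)_{ui}=s^{-2}\langle K_{ui},B_{ui}\rangle$. Selecting the paths that stay inside a block corresponds to a matrix $K$ of rank one, whatever the partitions are. We therefore search for an update in

$$\mathcal F=\{-X\}\cup\{F(K):\ \|K\|_*\le ns,\ \|F(K)\|_F\le2n\}. \tag{8}$$

For $k<n^{1/4}$, we use only $\mathcal F=\{-X\}$.

**Algorithm 1: Local Low-Rank Estimation without Neighborhoods**

**Input:** $k,r,\varepsilon,p$ and independent $p$-samples of $M$.
**Output:** an estimate $X$.

Set $X=0$. Repeat $\lfloor64/\gamma^2\rfloor+1$ times, with fresh samples each time:

1. Replace $X$ by its Frobenius projection onto $\{X'\in[0,1]^{n\times n}:\|Y_0-X'\|\le\Lambda\}$.
2. With this $X$, form $Z_1,\dots,Z_8$ and the set $\mathcal F$.
3. Let $\hat F$ maximize $\langle Z_4,F\rangle$ over $\mathcal F$.
4. If $\langle Z_4,\hat F\rangle<3\gamma n^2/8$, return $X$.
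5. Replace $X$ by $X+\gamma\hat F/16$ and clip its entries to $[0,1]$.

If a program is infeasible or the loop ends, return the current $X$.

Each round solves a bounded number of semidefinite programs of polynomial size. As usual, we treat them as solved exactly, since inverse-polynomial errors affect only constants.

### C. Convergence Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $np\ge\Gamma^Cd_*$, then for every $M\in[0,1]^{n\times n}$, Algorithm 1 uses $O(r^4/\varepsilon^8)$ samples, runs in polynomial time, and returns $X$ with*

$$\mathbb E\,\mathrm{MSE}(X,M)\le\min_{M^\circ\in\mathcal L(k,r)}\mathrm{MSE}(M^\circ,M)+5\varepsilon. \tag{9}$$

The proof uses four lemmas and two standard facts.

*Matrix Bernstein* [20, Theorem 1.6]. Let $\Xi_j$ be independent centered matrices with dimensions at most $n^2$ and $\|\Xi_j\|\le b$. Suppose that $\sum\mathbb E\Xi_j\Xi_j^\top$ and $\sum\mathbb E\Xi_j^\top\Xi_j$ have norm at most $\nu$. Then $\|\sum\Xi_j\|=O(\sqrt{\nu\log n}+b\log n)$ with probability at least $1-n^{-10}$.

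*Schur's inequalities* [21, Section 5.5]. We have $\|B\circ N\|\le\|B\|\|N\|$. If $N\succeq0$, then also $\|B\circ N\|\le\|B\|\max_vN_{vv}$.

Put $\theta=np/d_*$, so that $\Gamma^C\le\theta\le n$. The notation $\tilde O(x)$ means at most $\Gamma^cx$, for an absolute constant $c$ that does not depend on $C$. Hence $\tilde O(\theta^{-1/2})$ is smaller than any prescribed power of $1/\Gamma$ once $C$ is large. "With high probability" means with probability $1-O(n^{-8})$.

Fix a minimizer $M^\circ$ in (9). By splitting its groups, we obtain user groups $U_a$ and item groups $V_b$, at most $2k$ of each, all of size at most $\lceil n/k\rceil\le s$. The subscript $ab$ denotes the block $U_a\times V_b$.

**Lemma 1.** *For $D\in[-1,1]^{n\times n}$, define $F^*$ by $F^*_{ab}=s^{-2}D_{ab}D_{ab}^\top D_{ab}$. Then $\|F^*\|_F\le n$. If $\langle D,M^\circ\rangle\ge\varepsilon n^2$, then $\langle D,F^*\rangle\ge\gamma n^2$.*

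*Proof.* Every entry of $F^*$ lies in $[-1,1]$. Since $\|M^\circ_{ab}\|_*\le\sqrt r\,s$, the hypothesis gives $\sum_{a,b}\|D_{ab}\|\ge\varepsilon n^2/(\sqrt r\,s)$. There are at most $16n^2/s^2$ blocks, so Hölder's inequality yields

$$s^2\langle D,F^*\rangle\ge\sum_{a,b}\|D_{ab}\|^4\ge\Big(\frac{\varepsilon n^2}{\sqrt r\,s}\Big)^4\Big(\frac{s^2}{16n^2}\Big)^3=\gamma n^2s^2.\qquad\square$$

Now fix a round and condition on the earlier rounds. By Bernstein, $\|W_j\|\le\Lambda$ for all nine samples with high probability. In that case $M$ is feasible in step 1, and after this step

$$\|D\|\le2\Lambda,\qquad\|Z_j\|\le3\Lambda. \tag{10}$$

We also condition on a sample $Y_0$ with $\|W_0\|\le\Lambda$, which fixes $X$ and $D$. When we apply concentration to one of the remaining samples, we use (10) only for $D$ and for the other samples.

For $k\ge n^{1/4}$, let $\alpha=\min\{1,k^2/n\}$. Then

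$$p^4s^2\ge\theta\alpha,\qquad p^3s^2\ge\theta,\qquad np^3\ge\theta\alpha,\qquad np^2\ge\theta. \tag{11}$$

If also $k\le\sqrt n$, then

$$p^2s^2\ge\theta\sqrt n,\qquad s\ge\sqrt n. \tag{12}$$

It suffices to check these at $\theta=1$. They follow by substituting $p=kn^{-3/4}$ when $k\le\sqrt n$ and $p=\sqrt{k/n}$ otherwise.

**Lemma 2.** *Let $k\ge n^{1/4}$. With high probability, $S$ is defined, $0\preceq S\preceq I$, every column of $S$ has squared norm $\tilde O(\alpha)$, and $(I-S)R(I-S)\preceq\tau I$. The same holds for $S'$, with $D$ transposed.*

*Proof.* The claim is trivial for $k>\sqrt n$, so let $k\le\sqrt n$. Replace $Z_5,\dots,Z_8$ by $D$ one at a time. This writes $\tilde R-R$ as a sum of four terms, each of which is, up to transposition, of the form $(WQ^\top)\circ N$. Here $W$ is one of the noise matrices and is independent of $(Q,N)$. The entries of $Q$ are bounded by $1/p$, and (10) gives $\|Q\|\le3\Lambda$ and $\|N\|\le9\Lambda^2$. We have

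$$(WQ^\top)\circ N=\sum_{u,i}W_{ui}\,e_uh_{ui}^\top,\qquad h_{ui}=N_{u\cdot}\circ Q_{\cdot i}.$$

These vectors satisfy $\|h_{ui}\|\le9\Lambda^2/p$ and

$$\sum_i\|h_{ui}\|^2=\sum_vN_{uv}^2\|Q_{v\cdot}\|^2=O(\Lambda^6),\qquad\Big\|\sum_{u,i}h_{ui}h_{ui}^\top\Big\|=\|(N^\top N)\circ(QQ^\top)\|=O(\Lambda^6).$$

Bernstein, followed by (11) and (12), gives

$$\|\tilde R-R\|=\tilde O\Big(\frac{n^{3/2}}{p^2}+\frac n{p^3}\Big)=\tilde O\Big(\frac{n^{3/2}}{p^2}\Big)=\tilde O\Big(\frac{ns^2}\theta\Big)\le\frac\tau2 .$$

So $R$ is a feasible choice of $\hat R$, and every feasible choice satisfies $R\preceq\hat R+\tau I$. Since $I-S=\tau(\hat R+\tau I)^{-1}$,

$$(I-S)R(I-S)\preceq\tau^2(\hat R+\tau I)^{-1}\preceq\tau I.$$

Finally, $S^2\preceq S\preceq\hat R/\tau$, so $(S^2)_{vv}\le n^2/\tau=16\alpha/\gamma^2$. □

From now on, we condition on kernels satisfying Lemma 2. They are independent of $Z_1,\dots,Z_4$. Define $K^*$ by $K^*_{ui}=\mathbf 1_{U_a}\mathbf 1_{V_b}^\top$ for $(u,i)\in U_a\times V_b$. This matrix is the outer product of the indicators of same-group user pairs and same-group item pairs. Each indicator has at most $ns$ ones, so $\|K^*\|_*\le ns$.

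**Lemma 3.** *Let $k\ge n^{1/4}$. With probability $1-\tilde O(\theta^{-1/2})$, we have $\|F(K^*)-F^*\|_F\le\gamma n/2$.*

*Proof.* For families of vectors $x=(x_a)$ and $y=(y_b)$ in $\mathbb R^n$, define the bilinear map

$$\Phi(x,y)_{ui}=s^{-2}\sum_{v,j}x_a(v)\,y_b(j)\,D_{uj}D_{vj}D_{vi},\qquad(u,i)\in U_a\times V_b. \tag{13}$$

The group indicators give $F^*$. The smoothed indicators $\tilde x_a=S\mathbf 1_{U_a}$ and $\tilde y_b=S'\mathbf 1_{V_b}$ give $\mathbb EF(K^*)$. All these vectors have squared norm at most $s$.

*Bias.* Let $w_a=(I-S)\mathbf 1_{U_a}$ and $G'_a=D^\top\mathrm{diag}(w_a)D$. By (5) and Lemma 2, $\|G_a'\|_F^2\le\tau|U_a|$. The block $ab$ of $\Phi(w,y)$ is

$$s^{-2}\,\big[D_{U_a,\cdot}\,\mathrm{diag}(y_b)\big]\,(G_a')_{\cdot,V_b}.$$

If $\|y_b\|^2\le s$, the bracket has Frobenius norm at most $s$. Summing over blocks gives

$$\|\Phi(w,y)\|_F^2\le s^{-2}\sum_a\|G_a'\|_F^2\le\tau n/s^2=(\gamma n/8)^2.$$

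The same argument applies to the item side. Smoothing the two sides in turn gives $\|\mathbb EF(K^*)-F^*\|_F\le\gamma n/4$.

*Variance.* The matrix $F(K^*)$ is obtained from $\Phi(\tilde x,\tilde y)$ by replacing the three factors in (13) with $Z_1,Z_2,Z_3$. Expanding $Z_j=D+W_j$ leaves seven noise terms.

Five of them contain $W_2$, or both $W_1$ and $W_3$. In each of these, the summands indexed by $(v,j)$ are uncorrelated. Every entry therefore has second moment at most $s^{-4}p^{-3}s^2\le1/\theta$.

For the term containing only $W_1$, let $G_a=D^\top\mathrm{diag}(\mathbf 1_{U_a})D$, whose entries are bounded by $s$. The second moment at $(u,i)$ is at most

$$\frac2{ps^4}\sum_j\tilde y_b(j)^2\big[(G_a)_{ji}^2+(G_a')_{ji}^2\big].$$

The first part is at most $2/(ps)\le2\theta^{-1/2}$. The second part vanishes for $k>\sqrt n$. Otherwise, row $j$ of $G_a'$ is $D^\top(w_a\circ D_{\cdot j})$ and has squared norm at most $4\Lambda^2s$. Since $\sum_b\|\tilde y_b\|^2\le n$, the sum of the second part over all $(u,i)$ is at most

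$$\frac{8n^2\Lambda^2}{ps^3}=\tilde O\Big(\frac{n^3}{p^2s^3}\Big)=\tilde O(n^2/\theta)$$

by (12). The term containing only $W_3$ is symmetric.

Hence $\mathbb E\|F(K^*)-\mathbb EF(K^*)\|_F^2=\tilde O(n^2\theta^{-1/2})$. By Markov's inequality, this deviation is at most $\gamma n/4$ with the stated probability. □

**Lemma 4.** *For every $k$, with probability $1-\tilde O(\theta^{-1/2})$, we have $|\langle W_4,F\rangle|\le\gamma n^2/8$ for all $F\in\mathcal F$.*

*Proof.* For $F=-X$, the variance is at most $n^2/p$, and Chebyshev's inequality applies.

Now let $k\ge n^{1/4}$ and set $\mathcal W=\sum_{u,i}(W_4)_{ui}\,(e_ue_i^\top)\otimes B_{ui}$. Then

$$|\langle W_4,F(K)\rangle|=s^{-2}|\langle K,\mathcal W\rangle|\le(n/s)\|\mathcal W\|.$$

It suffices to show $\|\mathcal W\|=\tilde O(ns\,\theta^{-1/2})$. Given $Z_1,Z_2,Z_3$, Bernstein applies with

$$\nu=\frac1p\max\Big\{\max_u\Big\|\sum_iB_{ui}B_{ui}^\top\Big\|,\ \max_i\Big\|\sum_uB_{ui}^\top B_{ui}\Big\|\Big\},\qquad b=\frac1p\max_{u,i}\|B_{ui}\| .$$

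To bound $\nu$, observe that

$$\sum_iB_{ui}B_{ui}^\top=S\big[(Z_3Z_3^\top)\circ N_u\big]S,$$

where $N_u$ is the Gram matrix of the vectors

$$q_{uv}=\sum_j(Z_1)_{uj}(Z_2)_{vj}\,S'_{\cdot j},\qquad v\in[n].$$

The mean of $q_{uv}$ is $S'(D_{u\cdot}\circ D_{v\cdot})$, which has norm at most $\sqrt n$. Its summands are independent, have norm $\tilde O(\sqrt\alpha/p^2)$, and have total second moment $\tilde O(n\alpha/p^2)$. By Bernstein and $np^2\ge1$, with high probability all $u,v$ satisfy $\|q_{uv}\|^2=\tilde O(n+n\alpha/p^2)$.

The sums over $u$ are symmetric. Schur's second inequality, (10), and (11) now give

$$\frac\nu{n^2s^2}=\tilde O\Big(\frac1{p^2s^2}+\frac\alpha{p^4s^2}\Big)=\tilde O(1/\theta).$$

To bound $b$, write

$$\big\|S\,\mathrm{diag}((Z_3)_{\cdot i})\big\|^2=\Big\|\sum_v(Z_3)_{vi}^2\,S_{\cdot v}S_{\cdot v}^\top\Big\|.$$

The summands are independent, positive semidefinite, and of norm $\tilde O(\alpha/p^2)$. Their means sum to at most $I/p$, so the variance parameter is $\tilde O(\alpha/p^3)$. By Bernstein, the norm is $\tilde O(1/p+\alpha/p^2)$ for all $i$ with high probability. The same bound holds for $\|\mathrm{diag}((Z_1)_{u\cdot})S'\|^2$. Using $\|Z_2\|\le3\Lambda$ and (11), we get

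$$\frac{b^2}{n^2s^2}=\tilde O\Big(\frac1{np^2}\cdot\frac1{p^3s^2}+\frac\alpha{np^3}\cdot\frac\alpha{p^4s^2}\Big)=\tilde O(1/\theta^2).$$

These bounds on $\nu$ and $b$ prove the claim. □

*Proof of Theorem 1.* There are $\tilde O(1)$ rounds. For large $C$, with probability at least $1-\varepsilon$, the bounds $\|W_j\|\le\Lambda$ and the applicable conclusions of Lemmas 2–4 hold in every executed round. We work on this event.

Step 1 and clipping are projections onto convex sets containing $M$, so neither increases the error. If a round does not stop, Lemma 4 gives $\langle D,\hat F\rangle\ge\gamma n^2/4$. Since $\|\hat F\|_F\le2n$,

$$\|D-\gamma\hat F/16\|_F^2\le\|D\|_F^2-\gamma^2n^2/64 .$$

The initial squared error is at most $n^2$, so the algorithm must stop at step 4. At that point, Lemma 4 gives

$$\langle D,F\rangle<\gamma n^2/2\qquad\text{for all }F\in\mathcal F. \tag{14}$$

In particular, $\langle D,-X\rangle\le\varepsilon n^2$. We claim that also $\langle D,M^\circ\rangle\le\varepsilon n^2$.

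If $k<n^{1/4}$, then $d_*=k^2$. As $M^\circ$ has rank at most $rk^2$,

$$\langle D,M^\circ\rangle\le2\Lambda\sqrt r\,kn=\tilde O(n^2\theta^{-1/2})\le\varepsilon n^2.$$

If $k\ge n^{1/4}$, Lemmas 1 and 3 show that $F(K^*)\in\mathcal F$. Then (14), Lemma 3, and $\|D\|_F\le n$ give $\langle D,F^*\rangle<\gamma n^2$. The claim follows from Lemma 1.

Finally,

$$\|M-X\|_F^2+\|M^\circ-X\|_F^2=\|M-M^\circ\|_F^2+2\langle D,M^\circ-X\rangle\le\|M-M^\circ\|_F^2+4\varepsilon n^2 .$$

The failure event adds at most $\varepsilon$ to the expected MSE. □

### D. From Events to Samples

**Theorem 2.** *There is an absolute constant $C$ such that the following holds when $T\ge\Gamma^C$ and $\rho T\le1$.*

*(a) If $d\ge\Gamma^Cd_*$, a polynomial-time estimator has $\mathbb E\,\mathrm{Loss}\le C\varepsilon$ for every $(H,A)\in\Theta(k,r,\varepsilon)$.*

*(b) If $d\ge\Gamma^Ck$, an exhaustive search has the same guarantee.*

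*Proof.* Let $J$ be the sample budget of Algorithm 1 at rank $r^2$, so that $1/\varepsilon\le J\le\Gamma^{O(1)}$. Put $\Delta=T/(4J)$ and $p=\rho\Delta$. Then $\rho\le p\le\varepsilon$.

We use the cluster representation of the Hawkes process [22]. Immigrants arrive at rate $\rho H_{ui}$, and every event has a Poisson$(A_{ui})$ number of children at independent Exp$(1)$ delays. Define the age of an event as the time since its immigrant ancestor. The expected sum of $e^{\mathrm{age}/4}$ over a cluster is $\sum_{g\ge0}(4A_{ui}/3)^g\le3$.

The expected number of clusters is at most $n^2$. Deleting all events of age at least $\Delta$ therefore changes the data with probability at most $3n^2e^{-\Delta/4}\le\varepsilon$. Since the loss is bounded, we may analyze the truncated process.

Split $[0,T]$ into $J$ windows, each with local time $[0,4\Delta)$. For each pair and window, define two indicators:

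- $\xi=1$ if the first event after local time $\Delta$ lies in $[2\Delta,3\Delta)$.
- $\zeta=1$ if $\xi=1$ and another event follows that event within time $\varepsilon$.

They depend only on clusters born in the window, so they are independent across pairs and windows.

The interval $[\Delta,2\Delta)$ is empty with some probability $\pi_{ui}\ge1-2p$. When it is empty, all earlier clusters have ended, and the process restarts at $2\Delta$. Therefore

$$\mathbb P(\xi=1)=\pi_{ui}(1-e^{-pH_{ui}}),\qquad\mathbb P(\zeta=1\mid\xi=1)=1-e^{-\rho H_{ui}\varepsilon-A_{ui}(1-e^{-\varepsilon})}.$$

These probabilities are at most $p$ and $\varepsilon$, respectively. It follows that $\xi/p$ is a $p$-sample of a matrix entrywise within $O(\varepsilon)$ of $H$. Likewise, $\zeta/(p\varepsilon)$ is a $p\varepsilon$-sample of a matrix entrywise within $O(\varepsilon)$ of $H\circ A$.

Both target matrices are within MSE $O(\varepsilon)$ of $\mathcal L(k,r^2)$, which contains $H^\circ$ and $H^\circ\circ A^\circ$. Since $np\varepsilon=d\varepsilon/(4J)$, Theorem 1 applies for large $C$. It gives estimates $\hat H$ of $H$ and $\hat G$ of $H\circ A$, each with expected MSE $O(\varepsilon)$.

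Choose $\hat A_{ui}\in[0,1/2]$ to minimize $|\hat H_{ui}\hat A_{ui}-\hat G_{ui}|$. Comparing with the choice $A_{ui}$ gives, entrywise,

$$|H\circ(\hat A-A)|\le2|\hat H-H|+2|\hat G-H\circ A|.$$

This proves (a).

For (b), use the SVD to factor each block of a matrix in $\mathcal L(k,r^2)$ into two factors with $r^2$ columns and entries bounded by $\sqrt n$. Round these entries to multiples of $\varepsilon/(r^2\sqrt n)$, and clip the product to $[0,1]$. This produces an entrywise $O(\varepsilon)$-net $\mathcal N$. Counting partitions and factors gives $\log|\mathcal N|\le\Gamma^{O(1)}nk$.

Replace Algorithm 1 by least squares over $\mathcal N$ on a single $p'$-sample, where $p'$ is $p$ or $p\varepsilon$. Its squared error exceeds the best error in $\mathcal N$ by at most $4\max_{X\in\mathcal N}|\langle W,X\rangle|$. By the scalar Bernstein inequality and a union bound, this has expectation

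$$O\Big(n\sqrt{\log|\mathcal N|/p'}+\log|\mathcal N|/p'\Big)\le\varepsilon n^2 .$$

The rest of the argument is unchanged. □

## V. The Lower Bounds

Both lower bounds use the same prior. Each user $u$ draws a uniform label $a(u)\in[k]$ and uniform signs $f_{u,1},\dots,f_{u,k}$. Each item $i$ draws a uniform label $b(i)\in[k]$ and uniform signs $g_{i,1},\dots,g_{i,k}$. All draws are independent. Set

$$x_{ui}=f_{u,b(i)}\,g_{i,a(u)},\qquad H_{ui}=\frac{3+x_{ui}}4,\qquad A=0. \tag{15}$$

Then $H\in\mathcal L(k,2)$, and the constant estimate $3/4$ has MSE $1/16$.

An estimator has *degree at most $m$* if each of its entries is a sum of square-integrable functions, each depending on the complete event sequences of at most $m$ pairs. This includes every polynomial of degree $m$ in binned event counts.

**Theorem 3.** *Let $\rho T\le1$, and draw the parameters from (15).*

*(a) Every estimator, even one that is given the labels, has $\mathbb E\,\mathrm{MSE}(\hat H,H)\ge(1-d/k)/16$.*

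*(b) If $\delta=32(m+1)^8d/d_*\le1/2$, every estimator of degree at most $m$ has $\mathbb E\,\mathrm{MSE}(\hat H,H)\ge(1-\delta)/16$.*

In particular, if $d\le n^{-c}d_*$ for a fixed $c>0$, even estimators of degree $n^{c/9}$ are asymptotically no better than a constant.

We regard pairs as edges of a bipartite graph and fix a target edge $o$. For an edge set $E$, write $x^E=\prod_{z\in E}x_z$, and let $\kappa_E$ be the joint cumulant of $x_o$ and $(x_z)_{z\in E}$. Put $p_*=d_*/n\le1$.

**Lemma 5.** *Let $E\ne\{o\}$, let $\ell=|E|+1$, and let $v$ be the number of vertices of $E\cup\{o\}$. Then $\kappa_E=0$ unless $4\le v\le\ell$, and*

$$n^{v-2}\,p_*^{\,\ell-1}\,\kappa_E^2\le(2\ell^2)^{2\ell}.$$

*Proof.* Variables on vertex-disjoint edge sets are independent. Hence $\kappa_E=0$ unless $E\cup\{o\}$ is connected, which we now assume.

We first show that $\kappa_E$ is a linear combination of products $\prod_j\mathbb Ex^{G_j}$, with total absolute weight at most $(2\ell)^\ell$. Here the $G_j$ are simple graphs with $\ell$ edges in total and with union $E\cup\{o\}$.

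If $o\notin E$, this is the moment-cumulant formula, whose total weight is at most $\ell^\ell$. If $o\in E$, let $L(t)=\log\mathbb E\exp(\sum_zt_zx_z)$. Since $x_o^2=1$, we have $\partial_o^2L=1-(\partial_oL)^2$. Differentiating at zero in the coordinates of $E'=E\setminus\{o\}\neq\emptyset$ gives

$$\kappa_E=-\sum_{B\subseteq E'}\kappa_B\,\kappa_{E'\setminus B},$$

and the first case applies to each factor.

Fix one product. After averaging over the signs, $\mathbb Ex^{G_j}$ is the probability that the neighbors of every vertex of $G_j$ can be matched into pairs with equal labels. We take a union bound over these matchings. The degrees sum to $2\ell$, so there are at most $\ell^\ell$ joint choices for all the $G_j$.

A choice of matchings pairs the edges at each vertex and so decomposes the graphs into closed trails, say $t$ in total. It requires all users on a trail to share a label, and likewise all items. Let $c$ be the number of vertex classes generated by these equalities over all the graphs.

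In each $G_j$, the equalities hold with probability $k^{-\varrho_j}$, where $\varrho_j$ is the size of a spanning forest of those equalities. Since $\sum_j\varrho_j\ge v-c$, we obtain

$$|\kappa_E|\le(2\ell^2)^\ell\max k^{-(v-c)}, \tag{16}$$

where the maximum is over all products and matchings. If there are no matchings, then $\kappa_E=0$.

The counts $v,\ell,c,t$ obey three constraints.

- A closed trail in a simple bipartite graph has at least four edges, two users, and two items. Thus $\ell\ge4t$ and $v\ge2c\ge4$.
- Each trail joins one user class to one item class. Connectivity gives $t\ge c-1$.
- A trail of length $h$ imposes at most $h-2$ independent equalities. Thus $v-c\le\ell-2t$.

With $c'=c-2$, $v'=v-4$, and $\ell'=\ell-4$, these imply

$$c'\ge0,\qquad v'\ge2c',\qquad\ell'\ge\max\{4c',\,v'+c'\}. \tag{17}$$

In particular, $4\le v\le\ell$. The three terms in (1) say that each of

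$$\beta_1=\frac{np_*}{k^2},\qquad\beta_2=\frac{n^3p_*^4}{k^4},\qquad\beta_3=\frac{n^2p_*^4}{k^2}$$

is at most one. Now

$$n^{v-2}p_*^{\,\ell-1}k^{-2(v-c)}=p_*\beta_1^2\cdot\big(n^{v'}p_*^{\,\ell'}k^{-2(v'-c')}\big).$$

By (17), the last factor is at most $\beta_2^{c'}\beta_1^{v'-3c'}$ when $v'\ge3c'$. It is at most $\beta_2^{v'-2c'}\beta_3^{3c'-v'}$ when $2c'\le v'\le3c'$. The whole expression is therefore at most one, and (16) completes the proof. □

*Proof of Theorem 3.* It suffices to bound the error for each $x_o$ and divide by $16$.

(a) Let $o=(u,i)$, and reveal all latent variables except $f_{u,b(i)}$. This sign affects only the pairs $(u,j)$ with $b(j)=b(i)$, whose expected number is at most $2n/k$. For each such pair, the two possible Poisson laws have total variation distance at most $\rho T/2$. The two laws of the data are thus at expected distance at most $d/k$.

For a uniform sign with posterior mean $\mu$, this distance equals $\mathbb E|\mu|$. The Bayes risk is $1-\mathbb E\mu^2\ge1-d/k$.

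(b) Let $P_+$ and $P_-$ be the laws of the Poisson processes on $[0,T]$ with rates $\rho$ and $\rho/2$. For the sequence $N_z$ of a pair $z$, define

$$\psi_z=\frac{dP_+-dP_-}{2\,dP_{x_z}}(N_z),\qquad\psi^E=\prod_{z\in E}\psi_z .$$

Given $x$, the variables $\psi_z$ are independent and centered. The $\chi^2$ divergence of a Poisson process of rate $\lambda$ from one of rate $\lambda'$ is $e^{T(\lambda-\lambda')^2/\lambda'}-1$. Hence

$$\mathbb E[\psi_z^2\mid x]\le(e^{\rho T/2}-1)/4\le d/n.$$

The variables $\psi^E$ are therefore orthogonal, with $\mathbb E(\psi^E)^2\le(d/n)^{|E|}$.

Let $\hat x$ have degree at most $m$. Then $\varphi(x)=\mathbb E[\hat x\mid x]$, defined for all sign matrices by the product law, is a multilinear polynomial of degree at most $m$. Multiplying by $\psi_z$ replaces $P_{x_z}$ with $(P_+-P_-)/2$, which differentiates $\varphi$ in $x_z$. Thus $\mathbb E[\hat x\psi^E\mid x]=\partial_E\varphi(x)$.

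Apply the identity $\mathbb E[x_ox^B]=\sum_{E\subseteq B}\kappa_E\,\mathbb Ex^{B\setminus E}$ to each monomial of $\varphi$. This gives

$$\mathbb E[x_o\hat x]=\sum_{|E|\le m}\kappa_E\,\mathbb E\,\partial_E\varphi=\mathbb E[\hat x\,\Psi],\qquad\Psi=\sum_{|E|\le m}\kappa_E\psi^E .$$

Completing the square, we find

$$\mathbb E(\hat x-x_o)^2\ge1-\mathbb E\Psi^2\ge1-\sum_{|E|\le m}\kappa_E^2\,(d/n)^{|E|}. \tag{18}$$

The set $E=\{o\}$ contributes $d/n$. For $v\le\ell$, the number of sets with parameters $(v,\ell)$ is at most $(2n)^{v-2}v^{2(\ell-1)}\le n^{v-2}(2\ell^2)^\ell$. By Lemma 5, the sum in (18) is at most

$$\frac dn+\sum_{\ell=4}^{m+1}\ell\,(2\ell^2)^{3\ell}\Big(\frac d{d_*}\Big)^{\ell-1}\le\frac\delta{32}+\sum_{\ell\ge4}\delta^{\ell-1}\le\delta .$$

Here we used $3\ell\le4(\ell-1)$ and $\ell\le2^{\ell-1}$ for $\ell\ge4$. □

## VI. Conclusions

We have determined, up to logarithmic factors, how many events are needed to learn a local low-rank Hawkes process whose neighborhoods are unknown. The statistical threshold is $k$ events per user. Polynomial time suffices at $\min\{k^2,kn^{1/4},\sqrt{kn}\}$ events per user, and low-degree estimators fail below this level. In this sense, local structure gives efficient estimators a polynomial advantage over global low rank exactly when the number of neighborhoods passes $n^{1/4}$.

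The computational lower bound is unconditional for low-degree estimators, but it is only evidence about all polynomial-time algorithms. The powers of $r$, $1/\varepsilon$, and $\log n$ are not optimized, and the lifted program has $n^4$ variables. Finding the sharp dependence on rank and accuracy, and an implementation that scales, remain open.
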